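# The Price of Black Box Testing

Claude

*Autonomous unpublished manuscript*

***Abstract*—A white box testing agent reads a program and selects inputs that distinguish its function from all others in a given set of total recursive functions. A black box agent must do the same from input/output behavior and a bound $n$ on program size. We determine the worst case price of hiding the program, in any optimal programming system and up to additive constants in $n$. If a white box agent uses $m(n)$ tests on $n$ bit programs, with $m$ recursive and nondecreasing, then $2^n m(2n)$ tests suffice for a black box agent, and for some sets they are necessary. The bound extends to a tight tradeoff among tests, revealed source bits, confidence, and rounds of testing. An oracle removes the factor $2^n$ for deterministic one round agents exactly when it solves the halting problem. The doubling of size also gives a sharp threshold for functions that display a bound $n$ on their own program size. Testing or deciding a property on all programs of size $2n+\omega(1)$ implies that the same can be done on all programs, while size $2n-O(1)$ does not.**

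***Index Terms*—Black box testing, probabilistic testing, program size, recursion theory, white box testing.**

## I. Introduction

How many tests does it save to read a program? In the theory of Cherniavsky and Smith [2], a testing agent receives a program and returns a finite sample that separates the program's function from all other members of a set $S$. They observe that this definition covers both white box and black box methodologies, and they leave testing to within a confidence level for future work. Their results concern whether an adequate agent exists. We ask how far an adequate agent can be improved, in the sense of being made independent of the program text.

The closest earlier work is that of Hoyrup and Rojas [6], which continues a line going back to [7]. They show that any property of a function that can be semidecided from its programs can also be semidecided from the function and a bound on its program size. Barak *et al.* [1, Appendix A] prove a related result for a black box that also reveals running times. The simulation in [6] adapts to testing. However, it calls the white box agent exponentially many times, on programs twice as large as the given bound. We know of no earlier lower bound showing that either overhead is needed. Our main result is that both are needed, simultaneously, even for probabilistic agents.

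Suppose that a white box agent uses $m(n)$ tests on programs of size $n$. The table gives the number of tests needed when the program is hidden, in the worst case over $S$. Each entry is both an upper and a lower bound, up to additive constants in the exponent and in the argument of $m$. The parameters $k,\rho\le n$ are recursive functions of $n$, and the upper bounds assume that $k$ and $n-\rho$ are nondecreasing.

| Agent, given the function and a size bound $n$ | Tests |
|---|---|
| Emits its tests in one batch | $2^n m(2n)$ |
| Emits its tests in $2^\rho$ batches | $2^n m(2n-\rho)$ |
| Enumerates its tests | $2^n m(n)$ |
| One batch; sees all but $k$ bits of the program | $2^k m(n+k)$ |
| One batch; succeeds with probability $2^{k-n}$ | $2^k m(n+k)$ |

For example, one white box test may have to be replaced by $\Theta(2^n)$ black box tests, and $2^n$ white box tests by $\Theta(8^n)$. A single set of eventually constant functions, depending on $m$, witnesses all the lower bounds in the table.

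Section V shows that the overhead disappears if $S$ is recursively enumerable (r.e.), or if the agent has an oracle for the halting problem. Section VI shows that the doubling of size in [6] is necessary even for deciding a single bit.

Our lower bounds are in the style of the counting games of algorithmic information theory. Such games give a tight constant 2 for a different pair of complexity measures in [3]. Exponential lower bounds for lists of short programs, computed from a given program by a total algorithm, appear in [10].

## II. Notation

Programs are natural numbers, and $\varphi_e$ is the partial function computed by $e$. The *size* $|e|$ is the number of binary digits of $e$, with $|0|=0$. Thus exactly $2^n$ programs have size at most $n$. The least size of a program for $f$ is $C(f)$. The halting problem is $K$, and $\langle\cdots\rangle$ is a recursive coding of tuples that is at least as large as each component. The cardinality of $X$ is $\#X$.

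We assume that the programming system is *optimal* [9]. This means that it is acceptable [8] and that, for each partial recursive $\theta$, there are a recursive $h$ and a constant $c$ with
$$\varphi_{h(u)}(x)=\theta(u,x)\quad\text{and}\quad |h(u)|\le |u|+c .$$
Write $[z,u]=2^z(2u+1)$, so that $|[z,u]|=|u|+z+1$. The recursion theorem holds with the same control of size.

*Lemma 1:* For each partial recursive $\psi$ there are a recursive function $h=\varphi_z$ and a constant $c$ such that $\varphi_{h(u)}(x)=\psi(z,u,x)$ and $|h(u)|\le|u|+c$.

*Proof:* Apply optimality to $\theta([z,u],x)=\psi(z,u,x)$, obtaining $h_0$. By Kleene's recursion theorem, choose $z$ with $\varphi_z(u)=h_0([z,u])$ for all $u$. □

Finite sequences are identified with initial segments of functions, and $\mathrm{lh}(\sigma)$ is the length of $\sigma$. The sequence $\sigma y$ extends $\sigma$ by the value $y$, and the function $\sigma y^\infty$ repeats $y$ forever. Two sequences are *incompatible* if neither extends the other. By convention, in $s$ steps an oracle machine queries only arguments below $s$, tosses at most $s$ coins, and outputs only numbers, or sets of numbers, below $s$.

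Throughout, $m$ is a recursive nondecreasing function with $m\ge1$, and $S$ is a set of total recursive functions.

## III. Notions of White Box and Black Box Testing

A finite set $X$ of inputs is a *test set* for $f\in S$ if no other member of $S$ agrees with $f$ on $X$. Test sets are the teaching sets of [5].

A *white box agent* is a partial recursive function $T$ from programs to canonical indices of finite sets. It is *adequate* for $S$ if $T(e)$ is defined and is a test set for $\varphi_e$ whenever $\varphi_e\in S$. This is the semicanonical adequate test of [2], with the expected outputs omitted, since they can be found by running $e$. The agent has *cost* $m$ if $\#T(e)\le m(|e|)$ whenever $T(e)$ is defined. Requiring this only when $\varphi_e\in S$ would make no difference, as $T$ can diverge instead of exceeding the bound.

A *black box agent* is an oracle machine that receives a function $f$ and a number $n\ge C(f)$. From time to time it emits a *batch*, which is a canonically given finite set of inputs. It need not halt. A run *succeeds with $R$ batches and $t$ tests* if it emits at most $R$ batches and their union is a test set for $f$ with at most $t$ elements. The agent is *adequate* for $S$ if the union is a test set for every $f\in S$ and every $n\ge C(f)$. One batch corresponds to the semicanonical agents of [2], and unlimited batches to the noncanonical ones.

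Queries to $f$ are free, just as a white box agent may run its program for free. Only the selected tests are counted, because only they must be checked against the intended function.

A *probabilistic* agent may also toss fair coins. An agent with *$k$ hidden bits* also receives $\lfloor e/2^k\rfloor$ for some program $e<2^n$ for $f$. By guessing these $n-k$ bits, a probabilistic black box agent can imitate it with probability at least $2^{k-n}$.

Our first lemma produces sets for which a prescribed agent finds essentially the only test sets. Call
$$V(e,s)=\{\langle e,s,i\rangle \mid i<m(|e|)\}$$
a *block* of $e$. Blocks are nonempty and pairwise disjoint, and every element of $V(e,s)$ is at least $s$.

*Lemma 2:* Let $F$ be a set of eventually constant, even valued functions with pairwise disjoint ranges. Let $T$ be a white box agent such that $T(e)$, when defined, is a block of $e$. Suppose that $T(e)$ is defined whenever $\varphi_e\in F$ or $\varphi_e$ takes an odd value. Then there is a set $S\supseteq F$ of eventually constant functions such that:

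1) $T$ is adequate for $S$;
2) every test set in $S$ for a function $f\in F$ includes $T(e)$ for some program $e$ for $f$.

*Proof:* List, noneffectively, the pairs $(f,X)$ such that $f\in F$, $X$ is finite, and $X$ includes $T(e)$ for no program $e$ for $f$. For each pair choose an odd number $y$ not chosen before, and let $g_{f,X}$ equal $f$ on $X$ and $y$ elsewhere. Only finitely many $e$ satisfy $T(e)\subseteq X$, so $y$ can be chosen so that none of them computes $g_{f,X}$. Let $S$ consist of $F$ and all the $g_{f,X}$. These functions witness 2).

If $\varphi_e=g_{f,X}$, then $T(e)$ contains a point outside $X$. There $\varphi_e$ takes a value that no other member of $S$ takes. If $\varphi_e=f\in F$, then $T(e)$ contains a point outside $X$ for each listed pair $(f,X)$, so it separates $f$ from $g_{f,X}$. All remaining members of $S$ differ from $f$ everywhere. □

## IV. The White Box–Black Box Relationship

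In this section $k$ and $\rho$ are recursive functions with $k(n)\le n$, and
$$q(n)=\max(k(n)-\rho(n),\,0).$$
We usually suppress the argument $n$. An *$n$-group* is an interval $\{v2^q,\dots,(v+1)2^q-1\}$ of programs below $2^n$.

The upper bound rests on the argument of Hoyrup and Rojas [6, Lemma 3.1], to which we add only the grouping and the accounting of sizes.

*Lemma 3:* Let $W$ be an r.e. set of programs and let $q$ be nondecreasing. There are a constant $c$ and an oracle procedure that, given $n$, an $n$-group $G$, and a total function $f$, either diverges or outputs a list of at most $2^q$ members of $W$, each of size at most $n+q+c$. If $G$ contains a program for $f$, then:

1) any list that is output contains a program for $f$;
2) a list is output, provided that $W$ contains every program for $f$ of size at most $n+q+c$.

*Proof:* Code $n$ and two members $i,j$ of the same $n$-group by
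$$u=2^{n+q}+i2^q+(j\bmod 2^q).$$
Then $|u|=n+q+1$. Since $n+q(n)$ is strictly increasing, $u$ determines $n$, $i$ and $j$. By Lemma 1 we may therefore define programs $\pi(n,i,j)$, of size at most $n+q+c$, that refer to one another.

Let $s(n,i)$ be the least $s$ such that $\pi(n,i,j)$ has appeared in $W$ within $s$ steps for every $j$ in the group of $i$. Put $s(n,i)=\infty$ if there is no such $s$. On input $x$, program $\pi(n,i,j)$ looks for the least $s$ such that either

a) $x\le s$ and $\varphi_i(x)$ converges within $s$ steps, or

b) $s=s(n,i)$.

It outputs $\varphi_i(x)$ if a) holds for this $s$, and otherwise it computes $\varphi_j(x)$. Thus it computes $\varphi_i$ if $s(n,i)=\infty$. If $s(n,i)$ is finite, it agrees with $\varphi_i$ on a finite set $D(n,i)$, effectively known and independent of $j$, and with $\varphi_j$ elsewhere.

The procedure searches for an $i\in G$ such that $s(n,i)$ is finite and $\varphi_i$ agrees with $f$ on $D(n,i)$. It then outputs $\{\pi(n,i,j)\mid j\in G\}$.

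Let $e\in G$ compute $f$. Whichever $i$ is found, $\pi(n,i,e)$ computes $f$, which proves 1). Under the hypothesis of 2), $s(n,e)$ is finite. Otherwise all the $\pi(n,e,j)$ would compute $f$, and so all would belong to $W$. Hence $i=e$ qualifies and the search ends. □

*Theorem 4:* Suppose that $S$ has an adequate white box agent of cost $m$ and that $q$ is nondecreasing. Then, for some $c$, a deterministic agent with $k$ hidden bits always succeeds on $S$ with $2^\rho$ batches and $2^k m(n+q+c)$ tests. A probabilistic black box agent does the same with probability at least $2^{k-n}$.

*Proof:* Let $T$ be the white box agent and $W$ its domain. The revealed bits leave $2^k$ candidate programs, which form $2^{k-q}\le2^\rho$ groups. Run the procedure of Lemma 3 on all these groups in parallel. Whenever a list appears, emit as one batch the union of the sets $T(e)$ over $e$ in the list. Each batch has at most $2^q m(n+q+c)$ elements. A group containing a program for $f$ yields a batch that includes a test set for $f$. The probabilistic agent guesses the revealed bits. □

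We now show that Theorem 4 cannot be improved. The idea is easiest to see for one batch. When the black box agent commits itself, about $2^n$ functions of program size $n$ can still branch off from the data it has seen. To be safe, it needs about $2^n$ programs on which $T$ has already converged. We let $T$ converge on a program only after that program has committed itself to a branch, and we can afford to abandon about $2^n$ branches. The agent therefore uses up about $2^{2n}$ programs, and must eventually resort to programs of size about $2n$.

*Theorem 5:* For each $m$ there is a set $S$ of eventually constant functions that has an adequate white box agent of cost $m$ and the following property. For all $k$ and $\rho$ and every probabilistic black box agent $B$ there is a constant $c$ such that, for every $n\ge c$, there is an $f\in S$ with $C(f)\le n$ on which the probability that $B$ succeeds with $2^\rho$ batches and
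$$2^{k-c}\,m(n+q-c)$$
tests is less than $2^{k-n}$.

*Proof:* Effectively list all triples $(B_r,k_r,\rho_r)$ consisting of a probabilistic black box agent and two partial recursive functions, with each triple occurring infinitely often. For each $r$ and each $n\ge4r+5$ we run a separate construction. It first computes $k=k_r(n)$ and $\rho=\rho_r(n)$. If either diverges, or if $k>n$, it does nothing. Otherwise it sets $q=\max(k-\rho,0)$ and
$$p=2^{k-n},\qquad R=2^\rho,\qquad N=2^{n-2r},$$
$$\ell=n+q-4r-5,\qquad a=\lceil 2^{q-2r-3}\rceil,\qquad t=pN\,m(\ell)/8 .$$
A program is *short* if its size is at most $\ell$, and *long* otherwise.

Run $B_r$ on input $n$, stopping it just before it would exceed $R$ batches or $t$ distinct tests. This does not affect a run that succeeds within these bounds. For a finite sequence $\sigma$ and a sequence of coins $\omega$, let $X(\sigma,\omega)$ be the set of tests emitted in $\mathrm{lh}(\sigma)$ steps with oracle $\sigma$. Let $\beta(\sigma,\omega)$ be the number of batches emitted in those steps. Both are computable, both depend on only $\mathrm{lh}(\sigma)$ coins, and both are monotone in $\sigma$. For a total function $f$, let $X(f,\omega)$ be the set of tests emitted in the whole run.

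The construction maintains a counter $w$, a finite sequence $\sigma$ called the *stem*, and two sets $NEW$ and $OLD$ of short programs. Initially $w=0$ and the other three are empty. Put $y_w=2\langle r,n,w\rangle$. The *current branch* is $\sigma y_w$ and the *current function* is $\sigma y_w^\infty$. A program $e$ *follows* a finite sequence $\eta$ at stage $s$ if $e\le s$ and $\varphi_e(x)$ converges to $\eta(x)$ within $s$ steps for all $x<\mathrm{lh}(\eta)$.

To *switch* is to increase $w$ by one and empty $NEW$, leaving $\sigma$ unchanged. The branch that was current is then *abandoned*.

> *Begin stage $s$.* *Register* every program $e$ that follows the current branch at stage $s$ and is not yet registered. Record $s(e)=s$, and put $e$ into $NEW$ if it is short. Then carry out the first of the following clauses that applies, if any.
>
> 1) If $\#NEW\ge a$, switch.
> 2) If a member of $OLD$ follows the current branch at stage $s$, switch.
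> 3) If, with probability at least $p/2$, the set $X(\sigma,\omega)$ includes a block of some long program that follows the current branch at stage $s$, switch.
> 4) Let $\tau$ be the initial segment of length $s+1$ of the current function. If $\beta(\tau,\omega)>\beta(\sigma,\omega)$ with probability at least $p/2$, *advance*: set $\sigma=\tau$ and move all of $NEW$ into $OLD$.
>
> End stage $s$.

Every stage is effective. At the start of stage $s$ we have $\mathrm{lh}(\sigma)\le s$, so an advance properly extends the stem. An advance does not change the current function, so there is a single function $f_w$ that is current while the counter is $w$. Members of $NEW$ always follow the current branch.

After $\sigma y_w$ is abandoned, every later branch has some value $y_{w'}$ with $w'>w$ at position $\mathrm{lh}(\sigma)$. An abandoned branch is therefore incompatible with every later branch. In particular, *no program follows two abandoned branches.*

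*Claim 1:* There are at most $2R/p$ advances and at most $3N/4$ switches.

Each advance raises the expectation of $\beta(\sigma,\omega)$ by at least $p/2$, and $\beta\le R$. This bounds the advances. We count switches by clause.

Each switch under clause 1) uses up at least $a$ short programs. There are $2^\ell$ short programs, so the number of these switches is at most $2^\ell/2^{q-2r-3}=N/4$.

Each switch under clause 2) uses up a member of $OLD$. An advance adds at most $a-1$ programs to $OLD$. If $q=0$, then $a=1$ and $OLD$ stays empty. If $q>0$, then $R/p=2^{n-q}$, and so
$$\#OLD\le (a-1)\,2R/p\le 2^{q-2r-3}\,2^{n-q+1}=N/4 .$$

Suppose that $J$ switches have occurred under clause 3), and let $\sigma$ be the present stem. It extends all earlier stems. Hence, for each of the $J$ branches abandoned under clause 3), with probability at least $p/2$ the set $X(\sigma,\omega)$ includes a block of a long program following that branch. Blocks arising from different branches belong to different programs, so they are disjoint. Each has at least $m(\ell)$ elements. Taking expectations gives $t\ge J\,m(\ell)\,p/2$, that is, $J\le N/4$. This proves Claim 1.

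Let $\sigma$ and $w$ now denote the final stem and counter, and put $f=f_{r,n}=\sigma y_w^\infty$. Every program for $f$ eventually follows the final branch, and so is registered at some stage.

*Claim 2:* With probability less than $p$, the set $X(f,\omega)$ includes $V(e,s(e))$ for some program $e$ for $f$.

From some stage on, none of the four clauses applies. The events considered in clause 4) at those stages increase with $s$, and each has probability less than $p/2$. Therefore $X(f,\omega)\ne X(\sigma,\omega)$ with probability at most $p/2$. It remains to consider $X(\sigma,\omega)$, all of whose elements are below $\mathrm{lh}(\sigma)$.

Suppose that $e$ is a short program for $f$ and $V(e,s(e))\subseteq X(\sigma,\omega)$. Then $s(e)<\mathrm{lh}(\sigma)$. So there has been an advance, and $e$ entered $NEW$ before the last advance emptied it. Program $e$ cannot have left $NEW$ through a switch, since it would then follow an abandoned branch, and $f$ extends no abandoned branch. Hence $e\in OLD$. But then the condition in clause 2) holds at all large stages, a contradiction.

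Only finitely many long programs have a block below $\mathrm{lh}(\sigma)$. Those among them that compute $f$ all follow the final branch from some stage on. Since clause 3) does not apply, the probability that $X(\sigma,\omega)$ includes a block of one of them is less than $p/2$. This proves Claim 2.

*Claim 3:* If $r$ is large enough, then $C(f_{r,n})\le n$ for every $n$ for which $f_{r,n}$ is built.

By Claim 1, $w<N$. The number $[r,N+w]$ has size $n-r+2$ and determines $r$, $n$ and $w$. From it we can compute $f_w$ by running the construction until the counter reaches $w$. By optimality, $C(f_{r,n})\le n-r+2+c_0$, where $c_0$ depends on neither $r$ nor $n$. So $r\ge c_0+2$ suffices.

We can now define the white box agent. On input $e$, the agent $T$ runs two processes in parallel and returns the first answer.

- The first searches for an argument at which $\varphi_e$ is odd. If it finds one, it answers $V(e,0)$.
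- The second computes $\varphi_e(0)$. If this is $2\langle r,n,w'\rangle$ for some $w'$, it runs the construction for $r$ and $n$ until $e$ is registered, and answers $V(e,s(e))$.

This agent has cost $m$. If $\varphi_e=f_{r,n}$, then $T(e)=V(e,s(e))$. The functions $f_{r,n}$ are even valued and eventually constant, and their ranges are pairwise disjoint. Apply Lemma 2 to them and to $T$, obtaining $S$.

Given $B$, $k$ and $\rho$, choose an index $r\ge c_0+2$ for this triple and put $c=4r+5$. For $n\ge c$ we have $2^{k-c}m(n+q-c)\le t$. By Lemma 2, any run on $f_{r,n}$ that succeeds within the stated bounds emits all of $T(e)$ for some program $e$ for $f_{r,n}$. Claims 2 and 3 complete the proof. □

Taking $k=n$ and $\rho=0$ in Theorems 4 and 5 gives the bound $2^n m(2n)$. The next corollary supplies the remaining lower bounds in the table. It also shows that no advice, even noneffective advice, is worth more in the worst case than the same number of bits of source code.

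*Corollary 6:* Let $S$ be the set of Theorem 5. In each of the following, $c$ depends on the agent and the parameters, and the bound holds for every $n\ge c$ on some $f\in S$ with $C(f)\le n$.

1) A deterministic agent that is adequate with $2^\rho$ batches, given $n-k$ bits of advice depending arbitrarily on $f$ and $n$, emits more than $2^{k-c}m(n+q-c)$ tests.
2) An adequate deterministic black box agent with no limit on its batches emits more than $2^{n-c}m(n-c)$ tests.

*Proof:* For 1), apply Theorem 5 to the agent that guesses the advice. For 2), suppress all batches that contain no new test. A run with at most $2^n m(n)$ tests then has at most that many batches. Apply Theorem 5 with $k=n$ and $2^\rho\ge2^n m(n)$, so that $q=0$. □

The basic bound does not depend on functions taking large values.

*Corollary 7:* For each $m$ there is a set of $\{0,1\}$-valued functions with an adequate white box agent of cost $m$, for which every adequate deterministic one batch black box agent needs $2^{n-c}m(2n-c)$ tests in the worst case, for some $c$ and all $n\ge c$.

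*Proof:* Let $\chi_f(\langle x,y\rangle)$ be $1$ if $f(x)=y$ and $0$ otherwise. By optimality there is a constant $d$ such that programs for $f$ and for $\chi_f$ translate into each other with an increase in size of at most $d$. Take $S$ from Theorem 5 for the cost function $m(\max(n-d,0))$, and consider $\{\chi_f\mid f\in S\}$.

Replacing each test $x$ by $\langle x,f(x)\rangle$ gives an adequate white box agent of cost $m$ for this set. Conversely, a black box agent for it yields one for $S$: run it on $\chi_f$ and $n+d$, and replace each test $\langle x,y\rangle$ by $x$. Apply Theorem 5 with $k=n$ and $\rho=0$. □

## V. Relativized Testing

Cherniavsky and Smith show that some sets remain untestable with every oracle [2, Theorem 11]. The obstruction in Theorem 5 is of a different kind, since the halting problem removes it. It is also absent for r.e. sets, that is, sets of the form $\{\varphi_{g(i)}\mid i\ge0\}$ with $g$ recursive.

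The second half of the next proof uses the standard splitting of a tree of bounded width into paths. That a size bound permits identification in the limit is due to Freivalds and Wiehagen [4].

*Theorem 8:* Suppose that $S$ has an adequate white box agent of cost $m$. If $S$ is r.e., then $S$ has an adequate one batch black box agent that uses at most $m(n+c)$ tests, for some $c$. With an oracle for $K$, the same holds whether or not $S$ is r.e.

*Proof:* Let $T$ be the white box agent. In each case it is enough to find a program for $f$ of size at most $n+c$ and apply $T$ to it.

Let $S=\{\varphi_{g(i)}\mid i\ge 0\}$. Define a program $h(e)$, of size at most $|e|+c$, as follows. It computes $T(e)$ and the values of $\varphi_e$ on $T(e)$. It then searches for the least $i$ such that $\varphi_{g(i)}$ takes these values, and computes $\varphi_{g(i)}$. Call $e$ *good* if $i$ is found. Goodness is an r.e. property, and it implies $\varphi_{h(e)}\in S$.

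The agent searches for a good $e<2^n$ such that $\varphi_{h(e)}$ agrees with $f$ on $T(h(e))$. Any program $e<2^n$ for $f$ qualifies. By adequacy, any $e$ that qualifies has $\varphi_{h(e)}=f$.

Now let $S$ be arbitrary. Enumerate the tree of all finite sequences that are initial segments of some $\varphi_e$ with $e<2^n$, each node after its parent. Give the root color $0$. The first child of a node inherits its color, and each later child receives the least unused color. At every moment the color classes are paths ending in distinct leaves. Leaves are pairwise incompatible, so at most $2^n$ colors are used. The union of the nodes of color $w$ can be computed from $2^n+w$, and so it has a program of size at most $n+c$.

Using $K$, find a point in the enumeration after which no new color appears. Take an initial segment of $f$ that has not been enumerated by then, and wait until it receives a color $w$. All longer initial segments of $f$ inherit $w$. Hence the program for color $w$ computes $f$. □

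No oracle that fails to compute $K$ removes the factor $2^n$. The device of hiding a halting time in the place where a function changes value is taken from [6, Proposition 3.1].

*Theorem 9:* Suppose that $K$ is not recursive in $A$. For each $m$ there is a set $S$, with an adequate white box agent of cost $m$, such that every adequate deterministic one batch black box agent with oracle $A$ needs $2^{n-c}m(n-c)$ tests in the worst case, for some $c$ and all $n\ge c$.

*Proof:* Let $T(e)=V(e,0)$. For $j\in K$, let $s_j$ be the running time of $\varphi_j(j)$. Fix $r$ and $n$, and put $y_w=2\langle r,n,w\rangle$. Let $F_{r,n}$ be the finite set of all functions
$$y_0^{\,s_j}\,y_w^{\infty}\qquad\text{with } j\in K,\quad \langle r,j\rangle\le n,\quad w<2^{n-\langle r,j\rangle}.$$
With $u=\langle r,j\rangle$, such a function can be computed from $[u,2^{n-u}+w]$, which has size $n+2$. So all members of $F_{r,n}$ have programs of size at most $n+d$, for an absolute constant $d$. There is an $n_r$ such that $F_{r,n}$ contains the constant function $y_0^\infty$ for all $n\ge n_r$.

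Let $B_r$ be the $r$th deterministic agent with oracle $A$. For $f\in F_{r,n}$, run $B_r$ on $f$ and $n+d$. If its first batch exists and includes $T(e)$ for a program $e$ for $f$, let the *weight* of $f$ be the cardinality of that batch. Otherwise let the weight be infinite. For each $r$ and $n\ge n_r$, choose a member of $F_{r,n}$ of maximum weight, and call this weight $M(r,n)$. Apply Lemma 2 to the chosen functions, obtaining $S$.

Suppose that $B_r$ is an adequate one batch agent for $S$. By Lemma 2, each $M(r,n)$ is finite. Hence every member of $F_{r,n}$ has finite weight. Assume, for a contradiction, that for every $c$ there is an $n\ge\max(c,n_r)$ with $M(r,n)<2^{n-c}m(n-c)$. We decide $K$ using $A$.

Given $j$, put $c=\langle r,j\rangle+1$. Search for an $n\ge\max(c,n_r)$ such that $B_r$, run on the constant function in $F_{r,n}$ and $n+d$, emits a batch $X$ with $\#X<2^{n-c}m(n-c)$. By assumption the search ends. Let $s$ be the number of steps taken by that run.

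If $j\in K$ and $s_j\ge s$, then $B_r$ emits the same batch on all $2^{n-c+1}$ functions in $F_{r,n}$ associated with $j$. They have finite weight, so $X$ includes blocks of $2^{n-c+1}$ different programs. At least $2^{n-c}$ of these programs have size greater than $n-c$. This gives $\#X\ge2^{n-c}m(n-c)$, which is false. Thus $j\in K$ if and only if $\varphi_j(j)$ halts in fewer than $s$ steps, and $K$ is recursive in $A$.

Consequently there is a $c$ such that $M(r,n)\ge2^{n-c}m(n-c)$ for all large $n$. Replacing $n$ by $n-d$ and enlarging $c$ completes the proof. □

## VI. Testing and Short Programs

In Theorem 5, large programs are expensive to test. We now let the white box agent fail on large programs altogether. The doubling of size then separates the possible from the impossible, both for testing and for deciding properties.

Call $S$ *self bounding* if $C(f)\le f(0)$ for every $f\in S$. A white box agent $T$ is *adequate up to $L$* if $T(e)$ is a test set for $\varphi_e$ whenever
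$$\varphi_e\in S\quad\text{and}\quad |e|\le L(\varphi_e(0)).$$
A property $P:S\to\{0,1\}$ is *decidable up to $L$* if some partial recursive $D$ satisfies $D(e)=P(\varphi_e)$ for these same $e$. Taking $L=\infty$ gives the usual notions.

The positive result is another application of the argument from [6].

*Theorem 10:* Let $S$ be self bounding, and suppose that $L(n)-2n\to\infty$. If $S$ has an agent adequate up to $L$, then some oracle machine computes a test set for each $f\in S$ from $f$ alone. If $P$ is decidable up to $L$, then some oracle machine computes $P(f)$ for each $f\in S$ from $f$ alone. In either case the task can therefore be performed on programs of every size.

*Proof:* Put $n=f(0)$. Use Lemma 3 with $q(n)=n$, so that the only $n$-group consists of all programs below $2^n$. For all but finitely many $n$, the bound $2n+c$ in that lemma is at most $L(n)$.

For testing, let $W$ be the domain of the given agent $T$. Output the union of the sets $T(e)$ over the list produced by the lemma.

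For $P$, run the procedure on the two sets $W_v=\{e\mid D(e)=v\}$, $v=0,1$, in parallel. The procedure for $v=P(f)$ halts. If the procedure for $v$ halts, then $W_v$ contains a program for $f$ of size at most $L(n)$, and so $v=P(f)$.

Only finitely many members of $S$ have an exceptional value of $f(0)$. They are recognized by that value, separated from one another by a fixed finite set of arguments, and handled by a table. □

The constant 2 is optimal, even when each value at $0$ is shared by at most two functions.

*Theorem 11:* There are a constant $c$, a self bounding set $S$ with at most two members for each value of $f(0)$, and a property $P$ of its members, such that:

1) $S$ has an agent adequate up to $2n-c$ that uses at most two tests, and $P$ is decidable up to $2n-c$;
2) $S$ has no adequate white box agent, and no algorithm decides $P$ from arbitrary programs for members of $S$.

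*Proof:* Let $M_0,M_1,\dots$ be an effective list of oracle machines in which each occurs infinitely often. The construction is uniform in a parameter $b$, to be fixed below. For each $n\ge2b+2$ we build the set $S_n$ of members of $S$ with $f(0)=n$. For smaller $n$ this set is empty.

Put $N=2^{n-2b}$, and call a program *short* if its size is at most $2n-4b-4$. Let $f_d$ be the function $n\,d^\infty$. Start with $d=0$ and execute the stages $s\ge2$ in order.

> *Begin stage $s$.* Register each short $e\le s$ for which $\varphi_e(0)=n$ and $\varphi_e(1)=d$, both within $s$ steps. If at least $N/4$ programs have been registered for the current $d$, increase $d$ by one. Otherwise, if $M_n$ halts on oracle $f_d$ within $s$ steps, stop the construction.
>
> End stage $s$.

No program is registered for two values of $d$. Hence $d$ never exceeds $2^{2n-4b-4}/(N/4)=N/4$. Let $d$ denote its final value.

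*Case 1:* The construction never stops. Put $S_n=\{f_d\}$ and $P(f_d)=0$.

*Case 2:* The construction stops at stage $s$. For $j<N/2$, let $g_j$ agree with $f_d$ below $s$ and equal $j$ from $s$ on. Fewer than $N/4$ programs are registered for $d$, and programs registered earlier have a different value at $1$. So at least two of the $g_j$ are computed by no registered program. Let $S_n$ consist of two such functions. On both, let $P$ be $1$ if $M_n$ output $0$, and let $P$ be $0$ otherwise.

We can compute $f_d$ from $[b,N+d]$, and $g_j$ from $[b,N+N/2+j]$. These numbers have size $n-b+2$. By optimality, all members of $S_n$ have programs of size at most $n-b+2+c_0$, where $c_0$ is independent of $b$ and $n$. Fix $b=c_0+2$ and $c=4b+4$. Then $S$ is self bounding.

To prove 1), on input $e$ compute $n=\varphi_e(0)$ and run the construction for $n$. If $e$ is registered, put $T(e)=\{0\}$ and $D(e)=0$. If the construction stops at stage $s$ with $e$ unregistered, put $T(e)=\{0,s\}$ and let $D(e)$ be the value assigned to $P$ in Case 2. In Case 1, every short program for $f_d$ is registered. In Case 2, no program for a member of $S_n$ is registered, and the two members differ at $s$. So $T$ and $D$ are correct on all short programs for members of $S$.

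To prove 2), it suffices by Theorem 10 to show that $M_n$ fails at both tasks on $S_n$. In Case 1 it diverges on $f_d$. In Case 2 it gives the same output on both members of $S_n$. This output is not their value under $P$. Read as a finite set, it lies below $s$, where the two members agree, so it is not a test set. □

## VII. Conclusions

Given a bound on program size, every semicanonically testable set of total recursive functions can be tested without reading the program. In an optimal programming system, the worst case price is the passage from $m(n)$ tests to $2^n m(2n)$.

The two overheads have different causes. The factor $2^n$ comes from not knowing which program is in the box, and each bit of source code halves it. The doubling of size comes from having to announce that the test set is complete. Each doubling of the number of batches, up to $2^n$, takes one bit off it. Halving the required confidence has the same worst case effect as revealing one bit of source code.

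For oracles that do not compute $K$, our bounds for one batch are $2^n m(n)$ from below and $2^n m(2n)$ from above. They agree up to a constant factor when $m$ is a polynomial. We have not determined which oracles remove the doubling of size for faster growing $m$.
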